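# AN EXACT LOCATION RESULT FOR THE LIMITS OF RANDOM PRODUCTS OF PROJECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose $C$ is a closed convex nonempty subset of a Euclidean space and $x_0$ is a starting point. Write $C$ in every possible way as a finite intersection of closed convex sets, apply every random product of the corresponding projections to $x_0$, and let $\mathscr A_Cx_0$ be the closure of the set of limits. This set is known to lie in the quasi-projection of $x_0$, which consists of the values at $x_0$ of all nonexpansive retractions onto $C$. We determine it exactly:

> A point belongs to $\mathscr A_Cx_0$ if and only if it is the value at $x_0$ of a nonexpansive retraction onto $C$ that sends no point outside $C$ into the interior of $C$.

If $C$ is a compact body with smooth positively curved boundary and $x_0\notin C$, then these points are obtained by projecting $x_0$ onto a separating tangent hyperplane and wrapping the result onto $C$ along a geodesic. In infinite-dimensional Hilbert space the criterion can fail, but $\mathscr A_Cx_0$ is recovered by applying it to the finite-dimensional shadows of $C$.

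## 1. Introduction, known facts, and notation

Let $X$ be a real Hilbert space, and let $C_1,\dots,C_N$ be closed convex sets with intersection $C\ne\varnothing$. A *random mapping* is a map $r\colon\mathbb N\to\{1,\dots,N\}$ under which every index has infinitely many preimages. It defines the *random product*
$$x_{n+1}:=P_{C_{r(n)}}x_n\qquad(n\ge0),$$
where $P_K$ denotes the projection onto $K$. Bauschke [3] proved that $(x_n)$ converges in norm if $(C_1,\dots,C_N)$ is innately boundedly regular. He also located the limit: it lies in Baillon and Bruck's [2] *quasi-projection*
$$\mathscr Q_Cx_0:=\{y\in C:\|y-c\|\le\|x_0-c\|\text{ for every }c\in C\}.$$
This set depends only on $C$ and $x_0$. We ask for the best conclusion of this kind:

*Given only $C$ and $x_0$, what is the smallest closed set that is guaranteed to contain the limit?*

If over-relaxed projections arbitrarily close to reflections are allowed, then the answer is easily seen to be $\mathscr Q_Cx_0$ (Remarks 2.7). For projections themselves the question seems not to have been considered. Later work on innate regularity, such as [5, 7], concerns whether and how the sequence converges. The closest results on location that we know are these.

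Bauschke [3, Examples 3.4 and 3.8]: For hyperplanes, and for innately boundedly regular subspaces, the limit is $P_Cx_0$.

Ouyang [10]: For alternating projections onto two half-spaces, the cases in which the limit equals $P_Cx_0$ are determined.

Andersson and Carlsson [1]: For alternating projections onto smooth manifolds meeting nontangentially, the limit is close to the nearest common point, relative to the initial distance, when that distance is small.

Longinetti, Manselli, and Venturi [8]: In the plane, the extensions of steepest descent curves of quasiconvex families outside a convex body are confined to regions bounded by involutes of the body.

Our aim is to answer the question for every closed convex nonempty set in Euclidean space. A projection onto a superset of $C$ never moves an outside point into the interior of $C$. Theorem 3.2 says that, together with nonexpansivity, this is the only obstruction. The difficulty is that an arbitrary retraction with these two properties comes with no dynamics, so the projections have to be found. We obtain them from a geodesic on the boundary of a smooth approximation to $C$. This geodesic need not be a shortest path, and its existence follows from Brouwer's theorem.

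Section 2 introduces *attainable sets*, *Fejér curves*, *outer retractions*, and the *wrapping map*. Section 3 contains the main results, examples, and the passage to Hilbert space.

Throughout, $C$ is a closed convex nonempty subset of $X$ and $x_0\in X$. We write $d(\cdot,C)$ for the distance to $C$, and "int" and "bd" for interior and boundary. Half-spaces are closed. Projections onto closed convex sets $K$ are nonexpansive and satisfy
$$\langle x-P_Kx,\;z-P_Kx\rangle\le0\qquad(x\in X,\ z\in K).\tag{1}$$

A tuple $(C_1,\dots,C_N)$ is *innately boundedly regular* if, for every nonempty index set $J$ and every bounded sequence $(z_n)$, the condition $\max_{j\in J}d(z_n,C_j)\to0$ implies $d(z_n,\bigcap_{j\in J}C_j)\to0$. A nonexpansive mapping $T$ is *projective with respect to* $c\in\operatorname{Fix}T$ if, for bounded sequences, $\|z_n-c\|-\|Tz_n-c\|\to0$ implies $d(z_n,\operatorname{Fix}T)\to0$.

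**Facts 1.1** [3, Theorem 3.3, Theorem 2.10, Facts 2.2].

(i) Let $T_1,\dots,T_N\colon X\to X$ be projective with respect to a common fixed point. If their fixed point sets form an innately boundedly regular tuple with intersection $C$, then every random product of these mappings, started at $x_0$, converges in norm to a point of $\mathscr Q_Cx_0$.

(ii) For $0<\alpha<2$, the mapping $(1-\alpha)I+\alpha P_K$ is projective with respect to every point of $K$.

(iii) An intersecting tuple is innately boundedly regular if $\dim X<\infty$, or if it consists of half-spaces.

**Fact 1.2** (Kirszbraun–Valentine [12]). Every nonexpansive mapping from a subset of $X$ into $X$ has a nonexpansive extension to $X$.

When $2\le\dim X<\infty$, an *ovaloid* is a compact convex set with nonempty interior whose boundary is a $C^\infty$ hypersurface with positive principal curvatures.

**Fact 1.3** [11, Section 3.4]. Ovaloids are dense among convex bodies in the Hausdorff metric. In particular, if $K$ is compact and convex, $0\in\operatorname{int}K$, and $0<\lambda<1$, then some ovaloid lies between $\lambda K$ and $K$.

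## 2. Four tools

**Definition 2.1** (Tool 1: attainable sets). Consider all innately boundedly regular tuples, of any length, with intersection $C$, and all random products of their projections started at $x_0$. The *attainable set* $\mathscr A_Cx_0$ is the norm closure of the set of their limits.

The *orbit* $\mathscr O_Cx_0$ is the set of points obtained from $x_0$ by finitely many, possibly zero, projections onto half-spaces containing $C$.

Thus $\mathscr A_Cx_0$ is the set we asked for, and $\mathscr A_Cx_0\subseteq\mathscr Q_Cx_0$.

**Proposition 2.2.** (i) *If $K\supseteq C$ is closed and convex, then $P_K$ maps $\mathscr O_Cx_0$ into itself.*

(ii) $\mathscr A_Cx_0=C\cap\overline{\mathscr O_Cx_0}$.

*Proof.* (i): Let $x\notin K$. By (1), the half-space $H:=\{z:\langle x-P_Kx,z-P_Kx\rangle\le0\}$ contains $C$, and $P_Hx=P_Kx$.

(ii): The inclusion "$\subseteq$" follows from (i). Conversely, let $y\in C$ and $z=P_{H_n}\cdots P_{H_1}x_0\in\mathscr O_Cx_0$. The tuple $(H_1,\dots,H_n,C)$ is innately boundedly regular: the condition is trivial for subfamilies that include $C$, and Facts 1.1(iii) covers the others. A random product that begins with these sets in the listed order has the limit $P_Cz$. Since $\|P_Cz-y\|\le\|z-y\|$, the inclusion "$\supseteq$" follows. □

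In finite dimensions, the entry $C$ of this tuple may be replaced by any prescribed finite family with intersection $C$, because all iterates after $z$ stay within $\|z-y\|$ of $y$. For instance, if $C$ is a polyhedron, then tuples of half-spaces already produce the whole attainable set.

**Definition 2.3** (Tool 2: Fejér curves). A continuous curve $\gamma\colon[0,1]\to X$ of finite length is a *Fejér curve for* $C$ if $t\mapsto\|\gamma(t)-c\|$ is nonincreasing for every $c\in C$.

Part (ii) below is a standard estimate for Fejér monotone sequences. Following a curve by many short projection steps, as in (iii), is an idea familiar from Hundal's example [6].

**Lemma 2.4.** (i) *If $K\supseteq C$ is closed and convex, then the segment from $x$ to $P_Kx$ is a Fejér curve for $C$.*

(ii) *If $C$ contains the ball with centre $c_0$ and radius $a>0$, then every Fejér curve starting at $x_0$ has length at most $\|x_0-c_0\|^2/(2a)$.*

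(iii) *If a Fejér curve for $C$ leads from $x_0$ to $y\in C$, then $y\in\mathscr A_Cx_0$.*

*Proof.* (i) follows from (1) by differentiating the squared distance to $c$.

(ii): Let $s<t$ and $u:=\gamma(s)-\gamma(t)\neq0$. Monotonicity with respect to $c_0+au/\|u\|$ gives
$$2a\|u\|\le\|\gamma(s)-c_0\|^2-\|\gamma(t)-c_0\|^2 .$$
Sum over a partition.

(iii): Reparametrize the curve $\gamma$ to be $L$-Lipschitz. Fix $\eta>0$, and let $\tau$ be the first time at which $d(\gamma(\tau),C)\le\eta$. Monotonicity with respect to $P_C\gamma(\tau)$ yields $\|\gamma(\tau)-y\|\le2\eta$. By Proposition 2.2(ii), it suffices to show that $\gamma(\tau)\in\overline{\mathscr O_Cx_0}$. We may assume $\tau>0$.

For $0\le j\le n$ put $z_j:=\gamma(j\tau/n)$ and $K_j:=\overline{\operatorname{conv}}(C\cup\{z_j\})$. Note that $d(z_j,C)\ge\eta$. Fix $j\geq1$ and let $u:=z_{j-1}-z_j$. For $c\in C$, the inequality $\|z_j-c\|\le\|z_{j-1}-c\|$ gives
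$$\langle u,c-z_j\rangle\le\tfrac12\|u\|^2\le\frac{\|u\|^2}{2\eta}\|c-z_j\|.$$
By homogeneity and continuity, the inequality between the outer terms holds for all $c\in K_j$. Apply it to $w:=P_{K_j}z_{j-1}$. Since (1) gives $\|w-z_j\|^2\le\langle u,w-z_j\rangle$, we obtain
$$\|P_{K_j}z_{j-1}-z_j\|\le\frac{L^2}{2\eta n^2}.$$
By nonexpansivity,
$$\|P_{K_n}\cdots P_{K_1}x_0-\gamma(\tau)\|\le\frac{L^2}{2\eta n}.$$
Now use Proposition 2.2(i) and let $n\to\infty$. □

**Definition 2.5** (Tool 3: outer retractions). A *nonexpansive retraction onto* $C$ is a nonexpansive mapping $R\colon X\to C$ that fixes every point of $C$. We call it an *outer retraction* if, in addition, $R(X\setminus C)\subseteq\operatorname{bd}C$.

If $\operatorname{int}C=\varnothing$, then every nonexpansive retraction is outer.

**Proposition 2.6.** (i) *$\mathscr Q_Cx_0$ is the set of values at $x_0$ of the nonexpansive retractions onto $C$.*

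(ii) *If $\dim X<\infty$, then every point of $\mathscr A_Cx_0$ is the value at $x_0$ of an outer retraction.*

(iii) *If $C$ lies in a closed hyperplane, then a Fejér curve leads from $x_0$ to each point of $\mathscr Q_Cx_0$. Hence $\mathscr A_Cx_0=\mathscr Q_Cx_0$.*

*Proof.* (i): Such values clearly lie in $\mathscr Q_Cx_0$. If $y\in\mathscr Q_Cx_0$, then the mapping that fixes $C$ and sends $x_0$ to $y$ is well defined and nonexpansive. Extend it by Fact 1.2 and compose with $P_C$.

(ii): If $K\supseteq C$ is closed and convex, then $P_Kx$ equals $x$ or lies in $\operatorname{bd}K$. Thus $P_K$ preserves the closed set $X\setminus\operatorname{int}C$. The pointwise limit of a random product is therefore an outer retraction. By the Arzelà–Ascoli theorem, the outer retractions form a compact set for locally uniform convergence, so their values at $x_0$ form a closed set.

(iii): We use the device of performing a contraction continuously with the help of extra dimensions, known from the Kneser–Poulsen problem (see [4]). Write $x_0=\bar x+be$, where $\bar x$ lies in the hyperplane, $e$ is a unit normal, and $b\ge0$. For $y\in\mathscr Q_Cx_0$ let
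$$\gamma(t):=(1-t)\bar x+ty+\sqrt{(1-t)b^2+t(1-t)\|\bar x-y\|^2}\;e .$$
The square root is continuous and concave, so $\gamma$ has finite length. For $c\in C$,
$$\|\gamma(t)-c\|^2=(1-t)\|x_0-c\|^2+t\|y-c\|^2,$$
which is nonincreasing. Apply Lemma 2.4(iii). □

**Remarks 2.7.** (1) Let $x_0\ne y\in\mathscr Q_Cx_0$. The half-space $H:=\{z:\|y-z\|\le\|x_0-z\|\}$ contains $C$, and $P_C((1-\alpha)x_0+\alpha P_Hx_0)\to y$ as $\alpha\uparrow2$. So the limits are dense in $\mathscr Q_Cx_0$ if all relaxed projections are admitted.

(2) The closure in Definition 2.1 can add points. In $\mathbb R^2$ let $C=[0,2]\times\{0\}$ and $x_0=(-1,0)$. Then $(1,0)\in\mathscr A_Cx_0$ by Proposition 2.6(iii). It is not itself a limit, since every nontrivial projection step strictly decreases the norm.

**Definition 2.8** (Tool 4: the wrapping map). Suppose $C$ is an ovaloid and $x_0\notin C$. Give $M:=\operatorname{bd}C$ the induced Riemannian metric, with distance $\rho$, exponential map $\exp$, and injectivity radius $\delta>0$. Let $\nu$ be the outer unit normal and $S_p:=d\nu_p$ the shape operator, which is positive definite. For $p\in M$ write
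$$x_0-p=v(p)+h(p)\nu(p),\qquad v(p)\perp\nu(p).$$
The *visible cap* and the *horizon* are
$$V:=\{p\in M:h(p)\ge0\},\qquad V_0:=\{p\in M:h(p)=0\}.$$
The *wrapping map* is
$$\Phi\colon V\to M,\qquad\Phi(p):=\exp_p v(p).$$

Here $p+v(p)$ is the projection of $x_0$ onto the tangent hyperplane at $p$. Think of the segment from $p$ to this point as a string, and wind it tightly onto $M$. Its free end comes to rest at $\Phi(p)$.

**Lemma 2.9.** *In the setting of Definition 2.8:*

(i) *For each $p\in V$, a Fejér curve leads from $x_0$ to $\Phi(p)$.*

(ii) *No continuous mapping $V\to V_0$ fixes every point of $V_0$.*

*Proof.* (i): Since $h(p)\ge0$, the point $p+v(p)$ is the projection of $x_0$ onto the half-space supporting $C$ at $p$. By Lemma 2.4(i), the segment from $x_0$ to this point is a Fejér curve. Continue along the classical involute of the geodesic $g(t):=\exp_p(tv(p))$, namely
$$\sigma(t):=g(t)+(1-t)\dot g(t),\qquad0\le t\le1 .$$
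It runs from $p+v(p)$ to $\Phi(p)$. The geodesic equation gives
$$\dot\sigma=(1-t)\ddot g=-(1-t)\langle S_g\dot g,\dot g\rangle\,\nu(g).\tag{2}$$
For $c\in C$ we have $\langle\nu(g),\sigma-c\rangle=\langle\nu(g),g-c\rangle\ge0$. Hence $\langle\dot\sigma,\sigma-c\rangle\le0$.

(ii): Project $C$ centrally from $x_0$ onto a hyperplane that strictly separates $x_0$ from $C$. The image $B$ is a convex body in that hyperplane. A ray from $x_0$ through a relative interior point of $B$ crosses $M$ twice, first with $h>0$ and then with $h<0$. A ray through a relative boundary point touches $M$ exactly once, with $h=0$. So the projection is a homeomorphism of $V$ onto $B$ that takes $V_0$ onto the relative boundary. The claim is now Brouwer's no-retraction theorem. □

## 3. The main results

**Hypothesis.** Up to and including Example 3.7, the space $X$ is finite dimensional.

The next proposition is the heart of the paper. Its proof combines the broken geodesics of Morse theory [9, §16] with Ważewski's retract method [13].

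**Proposition 3.1.** *Suppose $C$ is an ovaloid, $x_0\notin C$, and $y\in M$. Suppose $\Gamma\colon V\times[0,1]\to M$ is continuous and satisfies*
$$\Gamma(p,0)=y,\qquad\Gamma(p,1)=p,\qquad\rho(\Gamma(p,s),\Gamma(p,t))\le|s-t|\,\|x_0-p\|\tag{3}$$
*for all $p,s,t$. Then $y\in\Phi(V)$. In particular, $Rx_0\in\Phi(V)$ for every outer retraction $R$ onto $C$.*

*Proof.* Choose an integer $m$ with $\max_{p\in M}\|x_0-p\|<\delta\sqrt m$. For $\mathbf p=(p_1,\dots,p_m)\in M^m$, put $p_0:=y$ and
$$F(\mathbf p):=m\sum_{j=1}^m\rho(p_{j-1},p_j)^2-\|x_0-p_m\|^2,\qquad G(\mathbf p):=h(p_m).$$
Consider the compact sets
$$\Omega:=\{F\le0,\ G\ge0\},\qquad\Omega_0:=\{F\le0,\ G=0\}.$$
On $\Omega$ we have $\rho(p_{j-1},p_j)<\delta$ for all $j$, so $F$ is smooth near $\Omega$.

For $\mathbf p\in\Omega$, let $\gamma\colon[0,1]\to M$ be the path with $\gamma(j/m)=p_j$ that is a minimizing geodesic between consecutive nodes. Then
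$$F(\mathbf p)=\int_0^1\|\dot\gamma\|^2\,dt-\|x_0-p_m\|^2 .$$
By the first variation formula, the components of $\nabla F$ are
$$\nabla_jF=2\bigl(\dot\gamma(\tfrac jm-)-\dot\gamma(\tfrac jm+)\bigr)\quad(j<m),\qquad\nabla_mF=2\bigl(\dot\gamma(1)+v(p_m)\bigr).\tag{4}$$
Differentiating $h(p)=\langle x_0-p,\nu(p)\rangle$ gives
$$\nabla_jG=0\quad(j<m),\qquad\nabla_mG=S_{p_m}v(p_m).\tag{5}$$
Assume, for a contradiction, that $y\notin\Phi(V)$.

*Step 1. $\nabla F$ has no zero in $\Omega$.* At a zero, (4) shows that $\gamma$ is an unbroken geodesic with $\dot\gamma(1)=-v(p_m)$. Running it backwards gives $y=\exp_{p_m}v(p_m)$. Since $p_m\in V$, this contradicts the assumption.

*Step 2. On $\Omega_0$, the gradient $\nabla G$ is nonzero and $\nabla F$ is not a negative multiple of it.* At a point of $\Omega_0$, we have $v:=v(p_m)=x_0-p_m\neq0$. So $\nabla G\ne0$ by (5).

Suppose $\nabla F=-\lambda\nabla G$ with $\lambda>0$. By (4) and (5), the path $\gamma$ is unbroken and thus has constant speed. The condition $F\le0$ then reads $\|\dot\gamma(1)\|\le\|v\|$. Consequently,
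$$0\le2\langle\dot\gamma(1)+v,v\rangle=\langle\nabla_mF,v\rangle=-\lambda\langle S_{p_m}v,v\rangle<0,$$
which is impossible.

*Step 3. There is a continuous retraction of $\Omega$ onto $\Omega_0$.* By Steps 1 and 2, both gradients are nonzero and are not oppositely directed on some open neighbourhood of $\Omega_0$. Choose a smooth function $\chi\colon M^m\to[0,1]$ that is supported in this neighbourhood and equals $1$ on $\Omega_0$. Near $\Omega$ define
$$\xi:=-\frac{\nabla F}{\|\nabla F\|}-\chi\,\frac{\nabla G}{\|\nabla G\|},$$
the second term being zero outside the support of $\chi$. Use a cutoff to extend $\xi$ to a smooth vector field on the compact manifold $M^m$. By the Cauchy–Schwarz inequality and compactness, there is $\varepsilon>0$ such that
$$\langle\nabla F,\xi\rangle\le-\varepsilon\ \text{ on }\Omega,\qquad\langle\nabla G,\xi\rangle<0\ \text{ on }\Omega_0.\tag{6}$$

Follow the flow of $\xi$ from $\mathbf p\in\Omega$. Since $F$ is bounded below, the maximal interval $[0,\tau(\mathbf p)]$ on which the trajectory stays in $\Omega$ is bounded. At time $\tau(\mathbf p)$ we have $G=0$; otherwise the first inequality in (6) would keep the trajectory in $\Omega$ a little longer. By the second inequality, $G$ is positive on $[0,\tau(\mathbf p)[$ and negative immediately after $\tau(\mathbf p)$.

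Thus $\tau(\mathbf p)$ is the first zero of $G$ along the trajectory. Positivity of $G$ on a compact time interval, and negativity at a given time, both persist under small changes of $\mathbf p$. Hence $\tau$ is continuous on $\Omega$. It vanishes on $\Omega_0$. The mapping $E$ that sends $\mathbf p$ to its position at time $\tau(\mathbf p)$ is the required retraction.

*Conclusion.* For $p\in V$ put
$$\mathbf s(p):=\bigl(\Gamma(p,\tfrac1m),\Gamma(p,\tfrac2m),\dots,\Gamma(p,1)\bigr).$$
By (3), we have $F(\mathbf s(p))\le0$ and $G(\mathbf s(p))=h(p)$. So $\mathbf s$ maps $V$ continuously into $\Omega$, and maps $V_0$ into $\Omega_0$. The last coordinate of $E(\mathbf s(p))$ therefore defines a continuous mapping $V\to V_0$ that fixes $V_0$. This contradicts Lemma 2.9(ii), and so $y\in\Phi(V)$.

*Step 4. The statement on retractions.* For $p\in V$, the segment $[x_0,p]$ lies on the outer side of the tangent hyperplane at $p$, so it misses $\operatorname{int}C$. If $R$ is an outer retraction, then
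$$\Gamma(p,t):=R\bigl(x_0+t(p-x_0)\bigr)$$
is continuous and takes its values in $M$. By nonexpansivity, the length of $\Gamma(p,\cdot)$ on $[s,t]$ is at most $(t-s)\|x_0-p\|$. Hence (3) holds with $y=Rx_0$. □

We can now describe the attainable set. No smoothness or boundedness of $C$ is required.

**Theorem 3.2.** *Suppose $X$ is finite dimensional, $C\subseteq X$ is closed, convex, and nonempty, and $x_0\in X$. For $y\in C$ the following are equivalent:*

(i) $y\in\mathscr A_Cx_0$.

(ii) *$y=Rx_0$ for some outer retraction $R$ onto $C$.*

(iii) *A Fejér curve for $C$ leads from $x_0$ to $y$.*

*Proof.* Proposition 2.6(ii) gives (i)⇒(ii), and Lemma 2.4(iii) gives (iii)⇒(i). Assume (ii).

If $x_0\in C$, take the constant curve. If $\operatorname{int}C=\varnothing$, then $C$ lies in a hyperplane, and Proposition 2.6(i) and (iii) apply. If $x_0\notin C$ and $\dim X=1$, then $R$ maps the segment $[x_0,P_Cx_0]$ into the finite set $\operatorname{bd}C$. Thus $y=P_Cx_0$, and that segment is a Fejér curve.

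In the remaining case, $x_0\notin C$, $\dim X\ge2$, and we may assume $0\in\operatorname{int}C$. For $k\ge2$ let $K_k:=\{c\in C:\|c\|\le k\}$. By Fact 1.3, there are ovaloids $D_k$ with
$$(1-\tfrac1k)K_k\subseteq D_k\subseteq K_k .$$
They contain a common ball about $0$, and $P_{D_k}c\to c$ for every $c\in C$.

The mapping $P_{D_k}R$ is an outer retraction onto $D_k$. Indeed, let $x\notin D_k$. Then $Rx=x$ if $x\in C$, and $Rx\in\operatorname{bd}C$ otherwise. In both cases $Rx\notin\operatorname{int}D_k$, so $P_{D_k}Rx\in\operatorname{bd}D_k$.

By Proposition 3.1 and Lemma 2.9(i), there is a Fejér curve $\gamma_k$ for $D_k$ from $x_0$ to $P_{D_k}y$. Lemma 2.4(ii) bounds the lengths of these curves uniformly. Parametrize them with constant speed. A subsequence then converges uniformly to a Lipschitz curve $\gamma$ from $x_0$ to $y$. For $s<t$ and $c\in C$, pass to the limit in
$$\|\gamma_k(t)-P_{D_k}c\|\le\|\gamma_k(s)-P_{D_k}c\|.$$
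This shows that $\gamma$ is a Fejér curve for $C$. □

**Theorem 3.3.** *If $C$ is an ovaloid and $x_0\notin C$, then*
$$\mathscr A_Cx_0=\Phi(V)=\{\exp_pv(p):p\in V\}.$$

*Proof.* Proposition 2.6(ii) and Proposition 3.1 give "$\subseteq$". Lemma 2.9(i) and Lemma 2.4(iii) give "$\supseteq$". □

Theorem 3.2 also sharpens the conclusion of Facts 1.1(i) for mappings that need not resemble projections at all.

**Corollary 3.4.** *Suppose $\dim X<\infty$ and $T_1,\dots,T_N\colon X\to X$ are projective with respect to a point of $C:=\bigcap_i\operatorname{Fix}T_i$. If no $T_i$ sends a point of $X\setminus C$ into $\operatorname{int}C$, then every random product of these mappings, started at $x_0$, converges to a point of $\mathscr A_Cx_0$.*

*Proof.* Fix the random mapping. By Facts 1.1, the products converge pointwise to a nonexpansive retraction onto $C$. Each $T_i$ preserves the closed set $X\setminus\operatorname{int}C$, so this retraction is outer. □

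Near an ovaloid, the attainable set is a quasi-projection in which distances from $y$ are measured along the boundary.

**Corollary 3.5.** *If $C$ is an ovaloid and $x_0\notin C$, then*
$$\mathscr A_Cx_0\subseteq\{y\in M:\rho(y,p)\le\|x_0-p\|\text{ for every }p\in V\}.\tag{7}$$
*Equality holds if $\|x_0-p\|<\delta$ for all $p\in V$, and hence whenever $d(x_0,C)$ is sufficiently small.*

*Proof.* The inclusion follows from Proposition 2.6(ii) and Step 4 of Proposition 3.1. Under the additional assumption, a point $y$ of the right-hand side is joined to each $p\in V$ by a unique minimizing geodesic, which depends continuously on $p$. These geodesics satisfy (3), so $y\in\Phi(V)=\mathscr A_Cx_0$.

For the last assertion, suppose $x_k\to z\in M$, and suppose $p_k\to p$ with $p_k$ visible from $x_k$. Then $\langle z-p,\nu(p)\rangle\ge0$, so $p=z$ by strict convexity. By compactness, $\max_{p\in V}\|x_0-p\|\to0$ as $d(x_0,C)\to0$. □

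**Example 3.6** ("The ball"). Let $\dim X\geq2$, let $C$ be the unit ball, and let $x_0=ae$ with $\|e\|=1$ and $a>1$. If $p\in M$ makes the angle $\varphi$ with $e$, then $h(p)=a\cos\varphi-1$ and $\|v(p)\|=a\sin\varphi$. For $p\in V$, the geodesic from $p$ to $\Phi(p)$ passes through $e$ and continues for the length $a\sin\varphi-\varphi$. This length increases with $\varphi$ up to the horizon. Hence $\mathscr A_Cx_0$ is the spherical cap about $e$ of angular radius
$$\min\Bigl\{\pi,\ \sqrt{a^2-1}-\arccos\frac1a\Bigr\}.$$
For $a=3$ the cap is slightly larger than a hemisphere, whereas $\mathscr Q_Cx_0$ is the entire ball. For $a=\pi+1$ the radius is about $2.69$, whereas the right-hand side of (7) is the entire sphere. So the inclusion (7) can be strict.

**Example 3.7** ("Starting nearby"). Fix an ovaloid $C$ and $z\in M$. Let $S:=S_z$ and $x_0:=z+\varepsilon\nu(z)$. As $\varepsilon\downarrow0$, the set $\mathscr A_Cx_0$ is within Hausdorff distance $O(\varepsilon^2)$ of the tangential ellipsoid
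$$z+\bigl\{u\perp\nu(z):\langle S^{-1}u,u\rangle\le\tfrac89\,\varepsilon^3\bigr\}.$$

To see this, recall that $V$ shrinks to $z$. For $p$ near $z$, let $w$ be the component of $p-z$ orthogonal to $\nu(z)$, and put $q:=\langle Sw,w\rangle$. Then
$$h(p)=\varepsilon-\tfrac q2+O(\|w\|^3+\varepsilon\|w\|^2).$$
Thus $V$ is described by $q\le2\varepsilon$, up to an error $O(\varepsilon^{3/2})$ in $q$. Along the geodesic $g$ of Lemma 2.9, we have $\langle S_g\dot g,\dot g\rangle=q+O(\varepsilon^{3/2})$, and the component of $\nu(g(t))$ orthogonal to $\nu(z)$ is $(1-t)Sw+O(\varepsilon)$. Integrate (2), starting from $\sigma(0)=x_0-h(p)\nu(p)$. The tangential component of $\Phi(p)-z$ is
$$-(\varepsilon-\tfrac q2)Sw-\tfrac q3Sw+O(\varepsilon^2)=-(\varepsilon-\tfrac q6)Sw+O(\varepsilon^2).$$
Its normal component is $O(\varepsilon^3)$, because $\Phi(p)$ lies on $M$ near $z$. Finally, $q(\varepsilon-q/6)^2$ increases from $0$ to $\frac89\varepsilon^3$ on $[0,2\varepsilon]$. The claim follows from Theorem 3.3.

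We now return to an arbitrary Hilbert space. There the criterion of Theorem 3.2 cannot in general be applied to $C$ itself.

**Example 3.8** ("The positive cone"). Let $C$ be the cone of nonnegative sequences in $X=\ell_2$, and let $x_0=(-1,-1,0,\dots)$. Since $\operatorname{int}C=\varnothing$, the coordinatewise absolute value is an outer retraction. Its value at $x_0$ is $y=(1,1,0,\dots)$. We claim that $y\notin\mathscr A_Cx_0$.

By Lemma 2.4(i), each point of $\mathscr O_Cx_0$ is the end of a polygonal Fejér curve $\gamma$ from $x_0$. Along it the norm is nonincreasing. Each coordinate $\gamma_i$ is nondecreasing, as one sees by testing with large multiples of the $i$th unit vector. The coordinates with $i\ge3$ start at $0$, so $\gamma_1^2+\gamma_2^2$ is nonincreasing. When one of $\gamma_1,\gamma_2$ first reaches $0$, this sum is at most $1$. At $y$ it equals $2$. Hence $y\notin\overline{\mathscr O_Cx_0}$.

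The remedy is to use the *shadows* $C^Y:=\overline{P_YC}$, where $Y$ is a finite-dimensional affine subspace containing $x_0$.

**Theorem 3.9.** *Suppose $X$ is any real Hilbert space. Let $\mathscr R$ be the set of all points $Rx_0$, where $Y$ is as above and $R\colon Y\to C^Y$ is an outer retraction, boundaries being taken in $Y$. Then*
$$\mathscr A_Cx_0=C\cap\overline{\mathscr R}.$$

*Proof.* Let $\mathscr O^Y$ be the orbit of $x_0$ for the set $C^Y$ in the space $Y$. Suppose $H$ is a half-space of $X$ whose normal is parallel to $Y$. Then $H\supseteq C$ if and only if $H\cap Y\supseteq C^Y$, and $P_H=P_{H\cap Y}$ on $Y$. Every half-space of $Y$ arises in this way, and any finitely many normals are parallel to some $Y$. Therefore
$$\mathscr O_Cx_0=\bigcup_Y\mathscr O^Y .$$
By Theorem 3.2 and Proposition 2.2(ii), applied in $Y$,
$$\mathscr R=\bigcup_Y\bigl(C^Y\cap\overline{\mathscr O^Y}\bigr)\subseteq\overline{\mathscr O_Cx_0}.$$
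Hence $C\cap\overline{\mathscr R}\subseteq\mathscr A_Cx_0$.

Conversely, let $y\in\mathscr A_Cx_0$ and $\eta>0$. Choose $Y$ and $z\in\mathscr O^Y$ with $\|z-y\|<\eta$. By Proposition 2.2(i), the point $z':=P_{C^Y}z$ belongs to $\mathscr R$. Moreover,
$$\|z'-z\|\le\|P_Yy-z\|\le\|y-z\|<\eta .$$
So $\|z'-y\|<2\eta$, and $y\in C\cap\overline{\mathscr R}$. □

**Remark 3.10.** We do not know whether the shadows can be dispensed with when $X$ is infinite dimensional and $\operatorname{int}C\neq\varnothing$. The proof of Proposition 3.1 depends on compactness and on Brouwer's theorem.
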